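# The Colour of Shattered Gradients: If the noise is not white, what is it?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradients of deep rectifier networks are commonly said to shatter into white noise, with resnets somewhere between white and brown. The description rests on the decay of correlations between pairs of inputs, which does not determine the colour of a noise. We compute the large-depth limit of the gradient, as a random function of the input, for batch-normalized networks on the $d$-dimensional sphere. One exponent $\eta$ controls the answer: $\eta=\pi$ for resnets and $\eta\approx3.618$ for feedforward nets. The gradient with respect to a first-layer neuron becomes white noise if and only if $d\le3$. In higher dimensions it retains long-range correlations at infinite depth. The gradient with respect to the input never becomes white, and for $d=1$ it becomes violet. We also show that correlations in resnets of depth $L$ decay as $L^{-\pi/(2\pi-2)}$, rather than $L^{-1/2}$ as originally predicted. The proofs make no assumption on activation patterns and, for resnets, apply at width polynomial in depth.

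## 1. Introduction

Balduzzi et al. (2017) proposed studying the gradient of a freshly initialized network as a random process indexed by the input. For one hidden layer they identified the process: it is a reparametrized Brownian motion. For deep networks they computed correlations, assuming that every pair of inputs co-activates a quarter of the neurons. They obtained $2^{-L}$ for feedforward nets and $L^{-1/2}$ for batch-normalized resnets, and interpreted the decay as whitening.

However, white noise, its derivative and many fractional noises all look uncorrelated when they are smoothed at a tiny scale and sampled on a coarser grid. They differ in what survives averaging, and gradients are averaged before they are used. This leaves a question: **which noise do shattered gradients converge to?**

We answer the question for batch-normalized feedforward, highway and residual nets on spheres. Skip-connections slow shattering from exponential to polynomial, but change its end product only slightly. Whether the result is white depends on the dimension of the data and on which gradient is taken.

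**Terminology.** Inputs lie on the unit sphere $S^d\subset\mathbb R^{d+1}$, with $d\ge1$. Integrals and $L^2$-norms refer to the uniform probability measure. An isotropic kernel is a function of the angle $\theta$ between two inputs, and is integrated by fixing one of them. Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $d$ and the parameters $a,\beta$ below.

### 1.1. The Colour of Gradients

Let $z^\circ=z-\int z$ and $\rho(t)=\max(0,t)$. Each neuron is normalized by its own mean and standard deviation over the data, so that $\rho_{BN}(z)=\rho(z^\circ)/\|z^\circ\|$. The network has width $N$ and is given by

$$
\mathbf z_0=\mathbf W^0\rho_{BN}(\mathbf Vx),\qquad
\mathbf z_{l+1}=a\,\mathbf z_l+\beta\,\mathbf W^{l+1}\rho_{BN}(\mathbf z_l),\qquad
f=\mathbf w\cdot\mathbf z_L. \tag{1}
$$

The entries of $\mathbf V$ and $\mathbf W^l$ are independent centered Gaussians of variance $1$ and $2/N$ respectively, $\mathbf w$ is a fixed unit vector, and $\beta>0$. Setting $a=0$ gives a feedforward net, $a=1$ a resnet, and $0<a<1$ a highway net with scalar gates.

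There are two gradients to consider. The **input gradient** $\nabla f$ is taken along the sphere. The **neuron gradient** is $g=\sqrt{N/2}\;\partial f/\partial n$, where $n$ is the output of one rectifier in the first layer. Normalization statistics are held fixed when differentiating, and $\rho'(0)=0$.

The table summarizes the limits. Entries give the average power per mode below frequency $K$, which is constant for white noise.

| Dimension | Neuron gradient | Input gradient |
|---|---|---|
| $d=1$ | white | $K^2$ (violet) |
| $d=2,3$ | white | $K^{\eta-d}$ (rising) |
| $d\ge4$ | $K^{\eta-d}$ (falling) | $K^{\eta-d}$ (falling) |

**In one dimension, gradients overshoot white noise.** The case $d=1$ is a periodic version of the scalar-input experiment of Balduzzi et al. It is the *output* that converges to white noise, even for resnets. The input gradient converges to the derivative of white noise.

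**In four or more dimensions, gradients never reach it.** The correlation at any two inputs tends to zero. Nevertheless, the averages of the neuron gradient over two disjoint regions stay correlated at infinite depth, even without skip-connections.

### 1.2. Outline

Section 2 shows that a batch-normalized layer contracts kernels. Section 3 states the main theorems and section 4 applies them to averaged gradients. Proofs are in the appendix.

### 1.3. Related work

The closest results concern feedforward nets without batch normalization, whose kernels are iterates of one scalar map. Radhakrishnan et al. (2022) showed that, for centered activations with a nonzero linear part, the rescaled tangent kernel develops a power-law singularity. Its order is determined by the slopes of the map at two fixed points. Di Lillo et al. (2026) showed that singularities of this kind produce a dimension threshold between central and non-central limit theorems for nonlinear functionals of the output. We use the same mechanism, and our feedforward value of $\eta-2$ is the exponent of Radhakrishnan et al. for a centered rectifier.

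These results do not apply to (1). Batch normalization couples all inputs, so a layer acts on an infinite-dimensional space of kernels. For finite batches, Yang et al. (2019) derived the action by a Laplace transform, which we borrow. They analyzed its symmetric fixed point locally and assumed convergence to it. Daneshmand et al. (2021) proved that normalization orthogonalizes representations in linear networks. We prove global convergence on spheres with rectifiers present. This lets us identify the limits of both gradients, include skip-connections, and let width and depth grow together.

The constant $\chi=\pi/(\pi-1)$ is known as the large-batch rate of gradient explosion (Yang et al., 2019; Luther & Seung, 2019). It also appears in De & Smith's (2020) estimate of batch statistics in resnets. Labatie (2019) found power-law growth of sensitivity in normalized resnets. None of these works determines the colour of the gradient.

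## 2. Batch normalization on the sphere

Let $n_k$ be the dimension of the spherical harmonics of degree $k$, and let $P_k$ be the Gegenbauer polynomial with $P_k(1)=1$. Call a kernel *admissible* if

$$c(\theta)=\sum_{k\ge1}n_k\lambda_kP_k(\cos\theta),\qquad\lambda_k\ge0,\qquad\sum_k n_k\lambda_k=1.$$

Then $\int c=0$ and $\|c\|^2=\sum n_k\lambda_k^2$. For a centered Gaussian field $z$ with covariance $c$, and inputs $x,x'$ at angle $\theta$, set

$$
\mathcal N(c)(\theta)=2\,\mathbb E\frac{\rho(z(x))\rho(z(x'))}{\|z\|^2},\qquad
\mathcal D(c)(\theta)=2\,\mathbb E\frac{\mathbf 1\{z(x)>0,\ z(x')>0\}}{\|z\|^2}.
$$

Put $m(c)=\int\mathcal N(c)$ and $T(c)=(\mathcal N(c)-m(c))/(1-m(c))$. The kernel $T(c)$ is again admissible.

As $N\to\infty$, the pair $(f^\circ,g)$ converges to independent centered Gaussian fields $(f_L,g_L)$ with covariances $v_Lc_L$ and $\mathcal C_L$, see theorem 4. These start from $c_0=T(\cos)$, $v_0=1-m(\cos)$ and $\mathcal C_0=1$. Writing $m_l=m(c_l)$, they satisfy

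$$
\begin{aligned}
v_{l+1}&=a^2v_l+\beta^2(1-m_l), & \gamma_l&:=\beta^2(1-m_l)/v_{l+1},\\
c_{l+1}&=(1-\gamma_l)c_l+\gamma_lT(c_l), & \mathcal C_{l+1}&=\mathcal C_l\cdot\big(a^2+\beta^2\mathcal D(c_l)/v_l\big).
\end{aligned}\tag{2}
$$

**Proposition 1** (normalized layers contract)**.** *There is an absolute constant $q<1$ such that $\|T(c)\|\le q\|c\|$ for every admissible $c$.*

The proof uses the connectedness of the sphere. No such statement holds for a finite batch, where the rank of the kernel is bounded. The proposition replaces the assumption on co-activations: we will deduce that the fraction of neurons co-active for two distinct inputs tends to $\frac14$. The closer the inputs, the longer this takes, and the delay is what colours the noise.

## 3. Analysis

Each architecture has a length scale $\epsilon_L$ and an exponent $\eta$. For resnets they are

$$\epsilon_L=(L+1)^{-1/(2\pi-2)},\qquad\eta=\pi.$$

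For $a<1$, set $\gamma=1-a^2$ and

$$
\epsilon_L=\big(1+\gamma(\chi-1)\big)^{-L/2},\qquad
\eta=2+2\cdot\frac{-\log(1-\gamma(1-\chi/2))}{\log(1+\gamma(\chi-1))}.
$$

The numerator is convex in $\gamma$, the denominator is concave, and both vanish at zero. Thus $\eta$ increases from $\pi$ as $\gamma\to0$ to $2\log2/\log\chi\approx3.618$ for feedforward nets. In every case, $3<\eta<4$.

**Proof strategy.** Proposition 1 implies that the coupling between inputs has a summable effect over layers. A pair of inputs then passes through two phases. While $\epsilon_l$ exceeds their angle, they activate nearly the same neurons. Afterwards they co-activate about a quarter. Matching the phases gives estimates that are uniform in the angle, and so can be integrated against test functions.

**Definition 1.** *Random fields $X_L$ have **scaling limit** $X$ if there are numbers $\sigma_L>0$ such that $\sigma_L^{-1}\int X_L\varphi\to X(\varphi)$ in law for every smooth $\varphi$. **White noise** is the centered Gaussian field with $\mathbb EX(\varphi)^2=\|\varphi\|^2$.*

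*If $X$ is isotropic with variance $q_k$ on each normalized harmonic of degree $k$, its **power below frequency** $K$ is $\sum_{k\le K}n_kq_k$. That of $\nabla X$ is $\sum_{k\le K}k(k+d-1)n_kq_k$.*

White noise has power $\asymp K^d$. All statements about power are for large $K$.

### 3.1. Correlations

Let $\mathcal R_L(\theta)=\mathcal C_L(\theta)/\mathcal C_L(0)$.

**Theorem 1** (correlation of neuron gradients)**.**

*a) Uniformly in $L$ and $\theta\in(0,\pi]$, we have $\mathcal R_L(\theta)\asymp\min\{1,(\epsilon_L/\theta)^\eta\}$.*

*b) The limit $R(\theta)=\lim_L\epsilon_L^{-\eta}\mathcal R_L(\theta)$ exists for $\theta>0$, and $R(\theta)\asymp\theta^{-\eta}$.*

*c) For resnets, $\theta^\pi R(\theta)$ tends to a positive constant as $\theta\to0$.*

For feedforward nets $\epsilon_L^\eta=2^{-L}$, which confirms the rate of Balduzzi et al. For resnets $\epsilon_L^\eta\sim L^{-\pi/(2\pi-2)}\approx L^{-0.733}$, whatever the value of $\beta$. Their calculation normalizes by the total variance of a layer. Batch normalization uses the variance after centering, which is asymptotically smaller by the factor $1-1/\pi$. In a resnet the factor ends up in the exponent.

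### 3.2. Neuron gradients

**Theorem 2** (colour of neuron gradients)**.**

*a) If $d\le3$, the scaling limit of $g_L$ is white noise.*

*b) If $d\ge4$, the scaling limit of $g_L$ is the centered Gaussian field with covariance $R$. Its power below frequency $K$ is $\asymp K^\eta$.*

By theorem 1c, the resnet limit in (b) looks at small scales like the self-similar Gaussian field with covariance $|x-x'|^{-\pi}$. The rescaling $\beta$ affects only the amplitude of this local limit.

### 3.3. Input gradients

**Theorem 3** (colour of input gradients)**.**

*a) If $d=1$, the scaling limit of $f_L$ is white noise with its constant mode removed. That of $\nabla f_L$ is the derivative of white noise, with variance $k^2$ at frequency $k$.*

*b) If $d\ge2$, the scaling limit of $f_L$ is a centered Gaussian field $X$ whose covariance is $\asymp\theta^{2-\eta}$ near $\theta=0$. That of $\nabla f_L$ is $\nabla X$, whose power below frequency $K$ is $\asymp K^\eta$.*

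Since $\eta$ is not an integer, the input gradient is white in no dimension. The intuition for (a) is as follows. Relative to the output, the slope has size $1/\epsilon_L$ and changes on the scale $\epsilon_L$. Independent slopes would add up to an output that is too large by a factor $\epsilon_L^{-1/2}$. Normalization forces neighbouring slopes to cancel.

### 3.4. Finite width

**Theorem 4** (width and depth growing together)**.** *Let $\zeta=N^{-1/(10d+5)}$.*

*a) The network can be coupled with $(f_L,g_L)$ so that*

$$\mathbb P\big(\|f^\circ-f_L\|+\|g-g_L\|>\zeta^{1/16}\big)\le C\epsilon_L^{-C}\zeta^{1/4}.$$

*b) There is a constant $C$ such that theorems 2 and 3 hold for the finite networks (1) whenever $L\to\infty$ with $N\ge\epsilon_L^{-C}$.*

For resnets the required width is polynomial in the depth.

## 4. Averaged gradients

The colour of the gradient determines what is left after averaging over inputs.

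**Corollary 1** (averages of neuron gradients)**.**

*a) The correlation between the averages of $g_L$ over two fixed disjoint caps tends to zero if $d\le3$, and to a positive limit if $d\ge4$.*

*b) The average of $g_L$ over a minibatch of $M$ independent uniform inputs has variance*

$$\asymp\mathcal C_L(0)\cdot\big(M^{-1}+\epsilon_L^{\min(d,\eta)}\big).$$

The two terms in (b) are the sampling noise and the population gradient. For feedforward nets they balance at minibatch sizes of roughly $1.21^L$, $1.47^L$ and $1.78^L$ in dimensions one, two and three, and at $2^L$ in every higher dimension. For resnets they balance at $M\asymp L^{\min(d,\pi)/(2\pi-2)}$.

## 5. Conclusion

Pairwise decorrelation does not imply that gradients lose their spatial structure. Batch-normalized networks on spheres have a critical dimension between three and four, and for resnets it is $\pi$. Above it, a coherent random field persists at all depths, beneath fluctuations on ever finer scales.

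Our results concern initialization, with normalization statistics taken over the uniform distribution. Symmetry is used throughout, and the outliers that Nachum et al. (2024) observed under mean-centering suggest that other data may behave differently. The results are also asymptotic. For resnets in dimension three, the long-range part of the covariance fades only as $L^{-0.033}$ relative to the white part, so whitening would be incomplete at any practical depth. Backpropagation through the batch statistics, and the effect of training on the colour, remain open.

# APPENDIX

## A1. Batch Normalization Contracts

For standard Gaussians $U,U'$ with correlation $t$, let $\kappa(t)=2\,\mathbb E\rho(U)\rho(U')$. By Cho & Saul (2009),

$$\kappa(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)t}{\pi},\qquad \kappa'(t)=1-\frac{\arccos t}{\pi}=2\,\mathbb P(U,U'>0).$$

Thus $\kappa''\ge1/\pi$ and

$$\kappa(t)=\frac1\pi+\frac t2+\psi(t),\qquad\frac{t^2}{2\pi}\le\psi(t)\le\Big(\frac12-\frac1\pi\Big)t^2,\tag{A1}$$

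where $\psi$ is a series in $t^2,t^4,\dots$ with positive coefficients. On $[0,2]$ define

$$h(y)=\frac{1-\kappa(1-y)}{y}=\int_0^1\kappa'(1-ty)\,dt.$$

Then $h'\le-1/(2\pi)$, $h(y)=1-O(\sqrt y)$, $h(1)=1/\chi$ and $h(2)=1/2$.

Given an admissible $c$ and $s\ge0$, put

$$Z(s)=\prod_k(1+2s\lambda_k)^{-n_k/2},\qquad\tau(s)=\sum_k\frac{n_k\lambda_k}{1+2s\lambda_k},\qquad\lambda_k^{(s)}=\frac{\lambda_k}{(1+2s\lambda_k)\tau(s)}.$$

Let $c^{(s)}$ be the admissible kernel with coefficients $\lambda_k^{(s)}$. Since $-Z'=\tau Z$, the measure $\nu(ds)=\tau(s)Z(s)\,ds$ is a probability measure on $[0,\infty)$.

**Lemma A1.** *We have $\mathcal N(c)=\int\kappa(c^{(s)})\,\nu(ds)$ and $\mathcal D(c)=\int_0^\infty\kappa'(c^{(s)})Z(s)\,ds$.*

*Proof.* Following Yang et al. (2019), write $\|z\|^{-2}=\int_0^\infty e^{-s\|z\|^2}ds$. The weight $e^{-s\|z\|^2}$ has mean $Z(s)$. Under the reweighted law, $z$ is Gaussian with covariance $\tau(s)c^{(s)}$. □

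The next lemma is a quantitative form of the fact that progressive taxation reduces inequality (Fellman, 1976; Jakobsson, 1976).

**Lemma A2.** *Let $Y\ge0$ be bounded with $0<\int Y<\infty$ on some measure space. Let $\phi(y)=yw(y)$, where $w$ is continuous and nonincreasing and $\phi$ is nondecreasing. If $\int\phi(Y)=\int Y$, then $w(y_*)=1$ for some $y_*$, and*

$$\int Y^2-\int\phi(Y)^2\ge\int(Y-\phi(Y))^2.$$

*Proof.* The point $y_*$ exists because $\int Y(w(Y)-1)=0$. Both $Y-\phi(Y)$ and $\phi(Y)-y_*$ have, weakly, the sign of $Y-y_*$. The difference between the two sides equals $2\int(Y-\phi(Y))(\phi(Y)-y_*)$, which is therefore nonnegative. □

**Proof of proposition 1.** Apply lemma A2 to the eigenvalues $\lambda_k$, counted with multiplicity. This gives

$$\|c^{(s)}\|\le\|c\|.\tag{A2}$$

Let $T_0(c)=(\kappa(c)-\int\kappa(c))/(1-\int\kappa(c))$. By lemma A1, $T(c)$ is a convex mixture of the kernels $T_0(c^{(s)})$. It therefore suffices to prove the proposition for $T_0$.

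Let $Y=1-c$ and $w=h/(1-\int\kappa(c))$. Then $\phi(Y)=1-T_0(c)$, and both $Y$ and $\phi(Y)$ have mean one. By (A1), $h(y_*)=1-\int\kappa(c)\le h(1)$, so $y_*\ge1$. Lemma A2 and the bound on $h'$ give

$$\|c\|^2-\|T_0(c)\|^2\ge\frac1{4\pi^2}\int Y^2(Y-y_*)^2.$$

It remains to control the region where $Y$ is small. The function $\sqrt Y$ is a continuous rotation-invariant pseudometric on the sphere. Fix $x$. Since $\int Y=1$ and the sphere is connected, some $x'$ lies at pseudodistance $\frac12$ from $x$. The open balls of radius $\frac14$ about $x$ and $x'$ have equal measure.

The first ball is $\{Y<\frac1{16}\}$, where $(Y-y_*)^2\le y_*^2$. The second lies in $\{\frac1{16}<Y<\frac9{16}\}$, where $(Y-y_*)^2\ge y_*^2/6$. Hence

$$\|c\|^2=\operatorname{Var}Y\le\int(Y-y_*)^2\le7\int_{Y\ge1/16}(Y-y_*)^2\le1792\int Y^2(Y-y_*)^2.$$

The proposition holds with $q^2=1-1/(7168\pi^2)$. □

## A2. Details of the Analysis

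### A2.1. Reduction to a scalar map

Since $n_k\ge2$, every admissible kernel has $\|c\|^2\le\frac12$. Lemma A1, (A1) and (A2) give

$$\frac1\pi\le m(c)\le\frac1\pi+\Big(\frac12-\frac1\pi\Big)\|c\|^2\le0.41.\tag{A3}$$

It follows from (2) that $\gamma_l\asymp1/(l+1)$ for resnets and $\gamma_l\asymp1$ otherwise. In particular $\sum\gamma_l=\infty$.

Write $\delta_l=\|c_l\|$. Proposition 1 yields $\delta_{l+1}\le(1-(1-q)\gamma_l)\delta_l$, so

$$\sum_l\gamma_l\delta_l<\infty.\tag{A4}$$

Moreover $\delta_l$ decays at least polynomially for resnets and exponentially otherwise. Substituting into (A3) and (2) gives, for some $r>0$, that $\gamma_l=1/l+O(l^{-1-r})$ for resnets and $\gamma_l=1-a^2+O(e^{-rl})$ otherwise. Define

$$A_L=\prod_{l<L}\big(1+\gamma_l(\chi-1)\big),\qquad B_L=\prod_{l<L}\big(1+\gamma_l(\tfrac\chi2-1)\big),\qquad\alpha=\eta-2\in(1,2).$$

Then $A_L\epsilon_L^2$ and $B_L\epsilon_L^{-\alpha}$ converge to positive constants. For fixed $p$, the sum $\sum_{l<L}\gamma_l\epsilon_l^p$ is bounded if $p>0$ and is $O(\epsilon_L^p)$ if $p<0$.

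Every $c_l$ has positive coefficients in degree one and in all even degrees $k\geq2$. This holds for $c_0=T_0(\cos)$ by (A1). It is inherited because $\kappa(c^{(s)})-c^{(s)}/2$ is positive semidefinite.

Let $F(t)=\chi(\kappa(t)-1/\pi)$. The function is increasing and strictly convex, with $F(0)=0$, $F(1)=1$, $F'(0)=\chi/2$ and $F'(1)=\chi$. Put $y_l=1-c_l$ and $G_l=\mathcal C_l/v_l$.

**Lemma A3.** *a) For each $p\ge0$, the integral $\int s^pZ(s)\,ds$ associated with $c_l$ is bounded in $l$. Hence so is every negative moment of $\|z\|$, for $z$ Gaussian with covariance $c_l$.*

*b) Uniformly in $l$ and $\theta$,*

$$
\begin{aligned}
c_{l+1}&=c_l+\gamma_l\big(F(c_l)-c_l\big)+O\big(\gamma_l\min\{\delta_l^2,\delta_ly_l\}\big),\\
G_{l+1}/G_l&=1+\gamma_l\big(F'(c_l)-1\big)+O(\gamma_l\delta_l).
\end{aligned}
$$

*c) We have $c_l\ge-0.7$ and $G_{l+1}/G_l\ge1/C$.*

*Proof.* Drop the index $l$, and note that $\lambda_k\le\delta$.

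a) For any $\delta'\ge\delta$, concavity of the logarithm gives $Z(s)\le(1+2s\delta')^{-1/(2\delta')}$. Taking $\delta'$ small handles all large $l$. For each remaining $l$ the kernel has infinite rank, so $Z$ decays faster than any power. Finally, $\Gamma(p+1)\,\mathbb E\|z\|^{-2p-2}=\int s^pZ\,ds$.

b) Jensen's inequality gives $1\le1/\tau(s)\le1+2s\delta^2$. Hence

$$-2s\lambda_k^2\le\lambda_k^{(s)}-\lambda_k\le2s\delta^2\lambda_k.\tag{A5}$$

Summing against $n_kP_k$ and against $n_k(1-P_k)$ yields

$$|c^{(s)}-c|\le4s\min\{\delta^2,\delta y\}.\tag{A6}$$

Since $\kappa$ is 1-Lipschitz, (a) gives $\mathcal N(c)=\kappa(c)+O(\min\{\delta^2,\delta y\})$. Now compare $1-T(c)=(1-\mathcal N(c))/(1-m)$ with $1-F(c)=\chi(1-\kappa(c))$. The first formula follows from $1/(1-m)=\chi+O(\delta^2)$ and $0\le 1-\kappa(c)\le y$.

By (2), $G_{l+1}/G_l=1-\gamma_l+\gamma_l\mathcal D(c)/(1-m)$. The function $\kappa'$ is $\frac12$-Hölder and $\int Z\,ds=\int\tau^{-1}d\nu=1+O(\delta^2)$. Thus $\mathcal D(c)=\kappa'(c)+O(\delta)$, which gives the second formula.

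c) Since $\mathcal N\ge0$, (A3) gives $T\ge-0.41/0.59>-0.7$. Each $c_l$ is a convex combination of values of $T$. For $s\le\frac1{20}$ we then have $c^{(s)}\ge-0.8$ by (A6), and $Z(s)\ge e^{-s}$. So $\mathcal D(c)$ is bounded below. □

### A2.2. Correlations

We repeatedly use an elementary fact. Suppose factors $1+O(t_l)$ are positive and bounded away from zero, with $\sum t_l\le C$. Then their product converges, and all products of consecutive factors are $\asymp1$.

**Lemma A4.** *For each $\theta>0$ there is a layer $\ell=\ell(\theta)$ such that:*

*a) $\epsilon_\ell\asymp\theta$, and $c_\ell\ge\frac12$ if $\theta$ is small;*

*b) $\sum_{l<\ell}\gamma_l\sqrt{y_l}\le C$ and $\sum_{l\ge\ell}\gamma_l|c_l|\le C$.*

*Moreover $c_l(\theta)\to0$, and $y_l\le CA_l\theta^2$ for all $l$.*

*Proof.* Lemma A3 gives

$$y_{l+1}/y_l=1+\gamma_l\big(\chi h(y_l)-1+O(\delta_l)\big).\tag{A7}$$

We have $\chi h\in[0.73,1.47]$ and $\chi h(\frac12)>1$. Choose $l_0$, independent of $\theta$, so that for $l\ge l_0$ the ratio lies in $[\frac12,2]$, and is at least $1+\gamma_l/C$ whenever $y_l\le\frac12$.

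For $l\le l_0$ we have $y_l\asymp\theta^2$. The upper bound follows from $y_0\le2(1-\cos\theta)$ and (A7). The lower bound follows from the positive coefficient in degree one.

Let $\ell$ be the first $l\ge l_0$ with $y_l\ge\frac14$. It exists because $\sum\gamma_l=\infty$. If $\theta$ is small then $\ell>l_0$, so $y_\ell\le\frac12$. For $l_0\le l<\ell$ we have $\gamma_l\sqrt{y_l}\le C(\sqrt{y_{l+1}}-\sqrt{y_l})$, which bounds the first sum in (b).

The ratio (A7) equals $A_{l+1}/A_l$ times $1+O(\gamma_l(\sqrt{y_l}+\delta_l))$. Hence $y_l\asymp A_l\theta^2$ for $l\le\ell$. Taking $l=\ell$ gives $\epsilon_\ell\asymp\theta$. The upper bound on $y_l$ extends to $l>\ell$ because $y_l\le2$ and $A_l$ increases.

By the choice of $l_0$, we have $y_l\ge\frac14$ for all $l\ge\ell$. Strict convexity gives $0<F(t)/t\le q_1<1$ on $[-1,\frac34]$, so

$$|c_{l+1}|\le\big(1-(1-q_1)\gamma_l\big)|c_l|+C\gamma_l\delta_l^2.$$

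Summing bounds the second sum in (b). The increments of $c_l$ are then summable, and the limit must be zero because $\sum\gamma_l=\infty$. □

In particular, the co-activation probability $\kappa'(c_l)/2$ tends to $\frac14$.

**Proof of theorem 1.** a), b) By lemma A3, the ratio $G_{l+1}/G_l$ can be written both as

$$\frac{A_{l+1}}{A_l}\Big(1+O\big(\gamma_l(\sqrt{y_l}+\delta_l)\big)\Big)\quad\text{and as}\quad\frac{B_{l+1}}{B_l}\Big(1+O\big(\gamma_l(|c_l|+\delta_l)\big)\Big).$$

At $\theta=0$, the first form shows that $G_L(0)/A_L$ has a positive limit. For $\theta>0$, use the first form before layer $\ell$ and the second from then on. By lemma A4 and (A4),

$$G_L\asymp A_L\quad(L\le\ell),\qquad G_L\asymp A_\ell B_L/B_\ell\quad(L\ge\ell),$$

and $G_L/B_L$ converges. Both claims follow from $B_l/A_l\sim\text{const}\cdot\epsilon_l^\eta$ and $\epsilon_\ell\asymp\theta$.

c) We construct a nearly conserved quantity. On $[-0.7,1)$ define

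$$\log H(t)=\int_0^t\frac{F'(r)-F'(0)}{r-F(r)}\,dr.$$

The integrand is smooth at zero. Since $\frac{\chi/2}{\chi-1}=\frac\pi2$, near one it equals $\frac{\pi}{2(1-r)}+O((1-r)^{-1/2})$. Hence $(1-t)^{\pi/2}H(t)$ has a positive limit as $t\to1$. The first two derivatives of $\log H$ are $O((1-t)^{-1})$ and $O((1-t)^{-2})$.

Set $J_l=G_lH(c_l)/B_l$. For $l\ge l_0$ we have $c_{l+1}-c_l=O(\gamma_ly_l)$ and $y_{l+1}\asymp y_l$. Expand $\log J_{l+1}$ using lemma A3. The terms of first order in $\gamma_l$ cancel, leaving

$$\log J_{l+1}-\log J_l=O(\gamma_l^2+\gamma_l\delta_l)$$

uniformly in $\theta$. For resnets the errors are summable. Since $H(c_l)\to1$, it follows that $\log(\theta^\pi J_l)$ converges uniformly to $\log(\theta^\pi R)$ plus a constant.

It now suffices that $\theta^\pi J_l$ has a positive limit as $\theta\to0$ for each fixed $l$. Each ratio $(1-P_k(\cos\theta))/(1-\cos\theta)$ is bounded by, and tends to, $P_k'(1)$. By Fatou's lemma, $y_l/(1-\cos\theta)$ tends to $\sum n_k\lambda_kP_k'(1)$. This is positive, and finite by lemma A4. The claim follows since $G_l$ is continuous. □

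### A2.3. Neuron gradients

**Lemma A5.** *Let $0<p<d$. Suppose an isotropic field has covariance $Q$ with $|Q|\le C\theta^{-p}$ and $Q\ge\theta^{-p}/C-C$. Then its power below frequency $K$ is $\asymp K^p$, and that of its gradient is $\asymp K^{p+2}$.*

*Proof.* Let $q_k\ge0$ be the coefficients of $Q$, and let $M(K)=\sum_{k\le K}n_kq_k$. The Poisson kernel $\sum_ke^{-k/K}n_kP_k$ has integral one and is $\asymp K^{-1}(K^{-1}+\theta)^{-d-1}$. Integrating $Q$ against it gives, for large $K$,

$$\hat M(K):=\sum_ke^{-k/K}n_kq_k\asymp K^p.$$

The upper bound follows from $M\le e\hat M$. Terms with $k>jK$ contribute at most $e^{-j/2}\hat M(2K)$ to $\hat M(K)$, which is at most half the total if $j$ is a large constant. Thus $M(jK)\ge\hat M(K)/2$.

For the gradient, the upper bound is immediate. The lower bound follows from $M(K)-M(K/j)\ge K^p/C$, again with $j$ a large constant. □

**Proof of theorem 2.** Theorem 1a gives

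$$\int\mathcal R_L\asymp\epsilon_L^{\min(d,\eta)}.\tag{A8}$$

a) Here $d<\eta$. For fixed $r>0$, angles above $r$ contribute $O((\epsilon_L/r)^\eta)=o(\epsilon_L^d)$. The nonnegative kernels $\mathcal R_L/\int\mathcal R_L$ therefore form an approximate identity. The variance of the Gaussian variable $\int g_L\varphi/(\int\mathcal C_L)^{1/2}$ tends to $\|\varphi\|^2$.

b) Here $\theta^{-\eta}$ is integrable. By dominated convergence $\epsilon_L^{-\eta}\mathcal R_L\to R$ in $L^1$, so the variances converge. Lemma A5 gives the power. □

**Proof of corollary 1.** The convergence of covariances just proved also holds for indicators of caps, and $R>0$. This gives (a). The variance in (b) equals $\mathcal C_L(0)\big(\frac1M+(1-\frac1M)\int\mathcal R_L\big)$, so (A8) applies. □

### A2.4. Input gradients

The coupling between inputs now enters as an additive error, which could swamp the small values of $c_L$. We first bound it.

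**Lemma A6.** *Let $\omega_L=\min\{1,(\epsilon_L/\theta)^\alpha\}$ and $S_L=\sum_{l<L}\gamma_l\delta_l^2/B_l$. Then $|c_L|\le C(\omega_L+B_LS_L)$. Moreover $S_L\le C$ if $d\ge2$, and $B_LS_L\le C\epsilon_L$ if $d=1$.*

*Proof.* On $[-1,1]$, the function $F(t)/t$ equals $\chi/2+O(|t|)$ and is bounded away from zero. Lemma A3 therefore gives

$$\frac{c_{l+1}}{B_{l+1}}=\big(1+O(\gamma_l|c_l|)\big)\frac{c_l}{B_l}+O\Big(\frac{\gamma_l\delta_l^2}{B_l}\Big),\tag{A9}$$

with the first factor bounded away from zero. Iterating from $\ell$ and using lemma A4,

$$c_L/B_L=t_L\,c_\ell/B_\ell+O(S_L)\quad\text{for }L\ge\ell,\quad\text{where }t_L\asymp1.\tag{A10}$$

This proves the first claim when $L\ge\ell$. When $L<\ell$ we have $\omega_L\asymp1$, and the claim is trivial.

Taking norms gives $\delta_l\le C(\|\omega_l\|+B_lS_l)$. Multiply by $\delta_l$ and absorb a term to get $\delta_l^2\le C\|\omega_l\|^2+C\delta_lB_lS_l$. Since $\alpha>1$, we have $\|\omega_l\|^2\le C\epsilon_l^{\min(d,2)}$. Therefore

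$$S_{l+1}\le(1+C\gamma_l\delta_l)S_l+C\gamma_l\epsilon_l^{\min(d,2)-\alpha}.$$

The remaining claims follow from (A4) and $1<\alpha<2$. □

**Proof of theorem 3.** Integration by parts reduces the convergence of $\nabla f_L$ to that of $f_L$.

a) On the circle, $\lambda_k(c)=\int c\cos k\theta$. Lemma A6 gives $|c_l|\le C(\omega_l+\epsilon_l)$. Since $\alpha>1$, it follows that $\lambda_k(c_l)\le C\epsilon_l$ and $\delta_l^2\le C\epsilon_l$. By (A5), $\lambda_k^{(s)}=\lambda_k+O(s\epsilon_l^2)$. By (A1) and (A6),

$$\int\psi(c_l^{(s)})(1-\cos k\theta)\le Ck\int\big(\omega_l^2+(1+s)^2\epsilon_l^2\big)\theta\le Ck(1+s)^2\epsilon_l^2.$$

Let $I_l=\iint\psi(c_l^{(s)})\,d\nu=m_l-1/\pi=O(\epsilon_l)$. Lemma A1 now gives, for $k\ge1$,

$$\lambda_k(T(c_l))=\tfrac\chi2\lambda_k(c_l)+\chi I_l+O(k\epsilon_l^2).$$

Insert this into (2), divide by $B_{l+1}$ and sum. Since $\alpha<2$, the errors are summable, and

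$$\frac{\lambda_k(c_L)}{B_L}=\chi\sum_{l<L}\frac{\gamma_lI_l}{B_{l+1}}+O(k).\tag{A11}$$

The sum does not depend on $k$. We claim that it diverges. By (A6) and lemma A4, $c_l^{(s)}\ge\frac12$ when $s\le1$ and $\theta\le\epsilon_l/C$. Also $\nu[0,1]=1-Z(1)\ge1-3^{-1/2}$. Hence $I_l\ge\epsilon_l/C$. The claim follows because $\epsilon_l/B_{l+1}$ is bounded below and $\sum\gamma_l=\infty$.

After dividing (A11) by the sum, the coefficient at each frequency $k\ge1$ is $1+k\cdot o(1)$, uniformly in $k$. Smooth test functions have rapidly decaying Fourier coefficients, so the normalized variance of $\int f_L\varphi$ tends to $\|\varphi^\circ\|^2$.

b) Since $S_L$ is bounded, (A9) shows that $c_L/B_L$ converges for $\theta>0$ to a function $Q$. By lemma A6 it is dominated by $C\theta^{-\alpha}$, which is integrable because $\alpha<2\le d$. Thus $f_L/\sqrt{v_LB_L}$ converges to the Gaussian field with covariance $Q$.

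For small $\theta$ we have $c_\ell\ge\frac12$, so (A10) gives $Q\ge\theta^{-\alpha}/C-C$. Apply lemma A5 with $p=\alpha$. □

## A3. Finite Width

We couple layer by layer, as Basteri & Trevisan (2024) do for unnormalized networks. Write $\|\cdot\|_{HS}$ and $\|\cdot\|_{\rm tr}$ for the Hilbert–Schmidt and trace norms, and $|X|_p=(\mathbb E\|X\|^p)^{1/p}$. We use three standard inequalities.

- For Hilbert–Schmidt operators, $\|(M^*M)^{1/2}-(M'^*M')^{1/2}\|_{HS}\le\sqrt2\,\|M-M'\|_{HS}$ (Araki & Yamagami, 1981).
- For positive trace-class operators, $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{HS}^2\le\|\Sigma-\Sigma'\|_{\rm tr}$ (Powers & Størmer, 1970).
- For martingale differences in a Hilbert space and $p\ge2$, $|\sum d_l|_p^2\le C_p\sum|d_l|_p^2$ (Burkholder, 1988).

**Proof of theorem 4.** a) Let $\Lambda$ denote any quantity bounded by $C\epsilon_L^{-C}$. Examples are $L$, $v_l^{\pm1}$ and $\mathcal C_l(0)$ for $l\le L$, and $\exp(C\sum_{l<L}\gamma_l)$.

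*The coupling.* The state of a neuron is $X_{l,j}=(z_{l,j},u_{l,j})\in L^2\oplus L^2$, where $u_{l,j}=\zeta\sqrt{N/2}\,\partial z_{l,j}/\partial n$. The factor $\zeta$ will damp the effect of discontinuous activations. Define

$$\Phi(z,u)=\frac{\sqrt2}{\|z^\circ\|}\big(\rho(z^\circ),\ \mathbf 1\{z^\circ>0\}u\big),\qquad\hat\Sigma_l=\frac1N\sum_j\Phi(X_{l,j})^{\otimes2}.$$

Normalized rectifiers are nonconstant, so the denominators are almost surely nonzero. Conditionally on the past, the next layer's increments are independent Gaussians. We may therefore realize the network, together with an ideal copy, as

$$X_{l+1,j}=aX_{l,j}+\beta\hat\Sigma_l^{1/2}\Xi_{l,j},\qquad\tilde X_{l+1,j}=a\tilde X_{l,j}+\beta\Sigma_l^{1/2}\Xi_{l,j}.$$

Here the $\Xi_{l,j}$ are independent cylindrical standard Gaussians, and $\Sigma_l=\mathbb E\,\Phi(\tilde X_{l,1})^{\otimes2}$.

Start from $X_{0,j}=\hat\Sigma_{-1}^{1/2}\Xi_{-1,j}$ and $\tilde X_{0,j}=\Sigma_{-1}^{1/2}\Xi_{-1,j}$. The operator $\hat\Sigma_{-1}$ is the covariance of $X_{0,j}$ given $\mathbf V$, and $\Sigma_{-1}$ is block diagonal with kernels $\kappa(\cos\theta)$ and $\zeta^2$.

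The ideal states $\tilde X_{l,j}=(\tilde z_{l,j},\tilde u_{l,j})$ are Gaussian and i.i.d. in $j$. If $\tilde u$ is centered and independent of $\tilde z$, the two components of $\Phi$ are uncorrelated. By induction, $\tilde z_{l,j}$ and $\tilde u_{l,j}$ are independent, and $\tilde z_{l,j}^\circ$ and $\tilde u_{l,j}$ have the covariances $v_lc_l$ and $\zeta^2\mathcal C_l$ given by (2). We take $(f_L,\zeta g_L)=\sum_jw_j(\tilde z_{L,j}^\circ,\tilde u_{L,j})$.

*Sampling errors.* Let $\tilde\Sigma_l=N^{-1}\sum_j\Phi(\tilde X_{l,j})^{\otimes2}$, and set

$$r_{l,j}=\frac{\tilde u_{l,j}\,\mathbf 1\{|\tilde z_{l,j}^\circ|\le|\tilde u_{l,j}|\}}{\|\tilde z_{l,j}^\circ\|},\qquad\xi_l=\|\tilde\Sigma_l-\Sigma_l\|_{\rm tr}+\frac1N\sum_j\|r_{l,j}\|^2.$$

Also set $\xi_{-1}=\|\hat\Sigma_{-1}-\Sigma_{-1}\|_{\rm tr}$. We claim that

$$\mathbb E\,\xi_l\le\Lambda\zeta^{5/2}.\tag{A12}$$

At each input, the event in $r_{l,j}$ has probability at most $\Lambda\zeta$. Cauchy–Schwarz and lemma A3a then give $\mathbb E\|r_{l,j}\|^2\le\Lambda\zeta^{5/2}$.

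The blocks of $\Sigma_l$ have kernels $\mathcal N(c_l)$ and $\zeta^2G_l\mathcal D(c_l)$. By lemma A1 and (A6), $\mathcal N(c_l)$ and $\mathcal D(c_l)$ differ from their values at $\theta=0$ by $O(\sqrt{y_l})$, and $\mathcal D(c_l)(0)\geq1$. Lemma A4 and the product formula in (2) show that both blocks differ from their values at zero by at most $\Lambda\theta$. Integrating against the Poisson kernel, the trace of $\Sigma_l$ on degrees above $K$ is at most $\Lambda K^{-1/2}$.

Now project onto degrees at most $K$, a space of dimension $O(K^d)$. By Cauchy–Schwarz, this changes $\Sigma_l$ and $\tilde\Sigma_l$ by at most $\Lambda K^{-1/4}$ in expected trace norm. Since $\mathbb E\|\tilde\Sigma_l-\Sigma_l\|_{HS}\le\Lambda N^{-1/2}$,

$$\mathbb E\|\tilde\Sigma_l-\Sigma_l\|_{\rm tr}\le\Lambda\big((K^d/N)^{1/2}+K^{-1/4}\big).$$

Taking $K=\zeta^{-10}$ proves (A12) for $l\ge0$. The same argument applies to the first diagonal block of $\hat\Sigma_{-1}$. Its second diagonal block is exact, and its off-diagonal blocks have rank one and norm $O(N^{-1/2})$.

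*Stability of a layer.* Put $\Delta_{l,j}=X_{l,j}-\tilde X_{l,j}$ and $b_l=\|\hat\Sigma_l^{1/2}-\Sigma_l^{1/2}\|_{HS}$. Let $\Omega_{-1}=\{\xi_{-1}\le\zeta^{9/4}\}$. Let $\Omega_l$ be the part of $\Omega_{l-1}$ on which:

1. $\xi_l\le\zeta^{9/4}$;
2. $N^{-1}\sum_j\|\tilde z_{l,j}^\circ\|^{-4}\le C_1v_l^{-2}$, for a large constant $C_1$;
3. $\|\Delta_{l,j}\|+\|\tilde u_{l,j}\|\le\frac12\|\tilde z_{l,j}^\circ\|$ for all $j$.

Under condition 3, the normalized pairs $(z^\circ,u)/\|z^\circ\|$ and $(\tilde z^\circ,\tilde u)/\|\tilde z^\circ\|$ differ by at most $C\|\Delta\|/\|\tilde z^\circ\|$. At an input where the two activations disagree, $|\tilde z^\circ|\le|z^\circ-\tilde z^\circ|$. There, either $|\tilde u|\le|z^\circ-\tilde z^\circ|$ or $|\tilde z^\circ|\le|\tilde u|$. Hence

$$\|\Phi(X)-\Phi(\tilde X)\|\le C\|\Delta\|/\|\tilde z^\circ\|+C\|r\|.$$

The two operator inequalities, Cauchy–Schwarz and conditions 1 and 2 give, on $\Omega_l$,

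$$b_l^2\le\frac C{v_l}\Big(\frac1N\sum_j\|\Delta_{l,j}\|^4\Big)^{1/2}+C\zeta^{9/4}.\tag{A13}$$

*Accumulation over layers.* Fix $p=20d+12$. Define $D_0=\zeta^{9/4}$ and $D_{l+1}=a^2D_l+\beta^2|b_l\mathbf 1_{\Omega_l}|_p^2$. For a unit vector $\mathbf e\in\mathbb R^N$, the variables

$$\mathbf 1_{\Omega_l}\big(\hat\Sigma_l^{1/2}-\Sigma_l^{1/2}\big)\sum_je_j\Xi_{l,j}$$

are conditionally Gaussian martingale differences, with conditional second moment $b_l^2\mathbf 1_{\Omega_l}$. The martingale inequality and the equivalence of Gaussian moments give

$$\Big|\mathbf 1_{\Omega_{l-1}}\sum_je_j\Delta_{l,j}\Big|_p^2\le CD_l.\tag{A14}$$

Apply this to coordinate vectors, and use Minkowski's inequality in (A13). We obtain $|b_l\mathbf 1_{\Omega_l}|_p^2\le CD_l/v_l+C\zeta^{9/4}$. Since $\beta^2/v_{l+1}\le2\gamma_l$,

$$D_{l+1}/v_{l+1}\le(1+C\gamma_l)D_l/v_l+C\gamma_l\zeta^{9/4}.$$

Therefore $D_l\le\Lambda\zeta^{9/4}$ for all $l\le L$.

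*Failure probabilities.* Condition 1 fails with probability at most $\Lambda\zeta^{1/4}$ by (A12), as does $\Omega_{-1}$. Condition 2 fails with probability $O(1/N)$ by Chebyshev's inequality and lemma A3a. By (A14), lemma A3a and Markov's inequality with exponent $p/2$, the probability that $\Omega_{l-1}$ holds and condition 3 fails is at most $\Lambda N\zeta^{p/2}=\Lambda\zeta$. Summing over layers, $\mathbb P(\Omega_{L-1}^c)\le\Lambda\zeta^{1/4}$.

Finally take $\mathbf e=\mathbf w$ in (A14) and divide the second component by $\zeta$. On $\Omega_{L-1}$, the error $\|f^\circ-f_L\|+\|g-g_L\|$ has $p$-norm at most $\Lambda\zeta^{1/8}$. Markov's inequality gives (a).

b) The normalizations used in theorems 2 and 3 all satisfy $1/\sigma_L\le\Lambda$. If $N$ exceeds a sufficiently large power of $1/\epsilon_L$, the coupling error divided by $\sigma_L$ tends to zero in probability. The input gradient is again handled by integration by parts. □
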